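# A Square-Root Law for Conditioning State Representations on the Initial Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional meta-reinforcement learning chooses a state representation after seeing a context. Sun, Toni and Andreopoulos attribute its advantage to differences between initial state distributions, on the evidence of two upper bounds. We ask how large the advantage really is when the initial distribution is all that the context reveals. With $S$ states and noisy Monte Carlo returns, one shared representation attains, up to a noise-dependent constant, the geometric mean of the optimal conditional risk and the tabular rate $S/n$. This law is tight at every level of the conditional risk between $1/n$ and $S/n$, and the largest possible advantage is $\Theta(\sqrt S)$. With $k$ contexts and clipped shared predictions, the largest advantage has order between $\sqrt{k/\log k}$ and $\sqrt k$. The lower bounds cover representations of any dimension and norm. A polynomial advantage remains when the transition kernel is known and every bounded reward is allowed.

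## 1 Introduction

Estimating a value function from rollouts is expensive, and a good state representation reduces the cost. Meta-reinforcement learning (meta-RL) seeks a representation that serves a whole family of tasks. Its conditional form lets the representation depend on side information.

Consider a warehouse robot that may be assigned any job from a fixed catalogue. Before each shift it learns which part of the building it will start from, but not which job it will receive. The representation cannot be specialized to the job. It can, however, be specialized to the states at which values must be estimated. How much is that worth?

Sun et al. [2024] study this mechanism for ridge regression on Monte Carlo returns. Their optimized features depend on the tasks only through the initial distributions and a bound on the rewards. They find that their conditional risk bound improves on their unconditional one when those distributions differ. A comparison of upper bounds does not determine the gap between the risks. Indeed, the ratio of their bounds is unbounded on two states, where we show that the true ratio is bounded.

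In this paper, we compare the optimal risks themselves and prove the tight relation

$$\text{unconditional risk}\ \lesssim\ \sqrt{\text{conditional risk}\times S/n}.$$

The upper bound combines pooled value functions with weighted one-hot features. The lower bound is the main difficulty. A shared representation may have enormous norm and high rank, yet have low effective dimension in every context. We rule out all such representations by sparsifying their local linear relations and counting the resulting configurations.

## 2 Related work

**Conditional meta-learning:** The analysis of Sun et al. [2024] builds on Denevi et al. [2022]. The latter exhibit a factor $\sqrt k$ between two upper bounds of order $n^{-1/2}$, using $k$ clusters with orthogonal targets and a common input covariance. We study the complementary situation, in which the target family is common and the input distribution changes. Our ratios concern actual risks of order $1/n$.

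**Representations and input distributions:** Le Lan et al. [2022] bound the error of a given representation in Monte Carlo policy evaluation. Kamath et al. [2020] distinguish distribution-dependent from distribution-independent feature maps. Their general lower bound on kernel learning uses a distribution-dependent dimension, so it also applies to a learner that knows the distribution and cannot give our separation. Golovnev et al. [2019] obtain a logarithmic advantage from knowing the input distribution in classification with unrestricted learners.

**Techniques:** Our single-context estimates use standard ideas. These are leave-one-out analysis [Mourtada and Rosasco, 2022], optimal design [Kiefer and Wolfowitz, 1960], and least favorable second moments [Donoho et al., 1990, Pathak et al., 2024]. Counting polynomial sign patterns is an established way to limit embeddings of bounded dimension [Ben-David et al., 2002]. We combine it with spectral sparsification [Batson et al., 2012] to handle kernels constrained only by local effective dimensions. Our set systems are variants of the polynomial designs of Nisan and Wigderson [1994].

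## 3 Background

A task is a Markov decision process on $\{1,\dots,S\}$ together with a policy to be evaluated. Let $\mathcal T$ be any family of tasks and $\mathcal V\subset\mathbb R^S$ its set of value functions. We scale rewards so that returns lie in $[-1,1]$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|f\|_W^2=f^TWf$. The matrix $I_A$ is the diagonal indicator of a set $A$. The letter $C$ denotes a sufficiently large absolute constant.

### 3.1 Within-task objective

The learner receives $n$ independent pairs $(s_i,y_i)$, where $s_i\sim\nu$ and $y_i$ is a random return from $s_i$. Given a feature matrix $\Phi$ with rows $\phi(s)^T$, it outputs $\hat V=\Phi\hat w$, where

$$\hat w=\arg\min_w\ \frac1n\sum_{i=1}^n(\phi(s_i)^Tw-y_i)^2+\frac12|w|^2. \tag{1}$$

This is the algorithm of Sun et al. [2024]. We leave the dimension and scale of $\Phi$ free, which absorbs the regularization parameter. The output depends only on the kernel $K=\frac2n\Phi\Phi^T$, so a representation is any $K\succeq0$.

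Features chosen without knowing the task must serve the whole family. We therefore use the risk

$$R(K,\nu)=\sup_{\mathcal M\in\mathcal T}\ \mathbb E\sum_s\nu(s)\big(\hat V(s)-V_{\mathcal M}(s)\big)^2 .$$

Error is measured against the true value function, so that all representations have the same benchmark. We write $R^{\rm clip}\le R$ for the risk when predictions are clipped to $[-1,1]$.

### 3.2 Unconditional meta-RL

A random context $c$ takes $k$ values and determines the initial distribution $\nu_c$. The family $\mathcal T$ does not depend on $c$. An unconditional learner uses one representation throughout:

$$\mathcal E_{\rm unc}=\inf_{K\succeq0}\mathbb E_cR(K,\nu_c),\qquad \mathcal E^{\rm clip}_{\rm unc}=\inf_{K\succeq0}\mathbb E_cR^{\rm clip}(K,\nu_c).$$

### 3.3 Conditional meta-RL

A conditional learner chooses after seeing the context:

$$\mathcal E_{\rm cond}=\mathbb E_c\inf_{K\succeq0}R(K,\nu_c).$$

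Throughout, we assume that for each $c$, some task in $\mathcal T$ has return variance at least $\sigma^2>0$ at every state in the support of $\nu_c$.

## 4 The size of the conditional advantage

For $K,W\succeq0$, put $G=W^{1/2}KW^{1/2}$ and $H=G(I+G)^{-1}$. The effective dimension is $d(K,W)=\operatorname{Tr}H$. Let $\mathcal K$ be the closed convex hull of $\{VV^T:V\in\mathcal V\}$, and define

$$r(W)=\max_{\Sigma\in\mathcal K}d(\Sigma,W),\qquad \Sigma(W)\in\arg\max_{\Sigma\in\mathcal K}\log\det(I+W^{1/2}\Sigma W^{1/2}).$$

Set $W_c=n\operatorname{diag}(\nu_c)$ and $r_c=r(W_c)$. We first identify the conditional risk and then bound the unconditional one. All proofs are in the appendices.

**Proposition 1.** (Conditional risk) For every context,

$$\frac{\sigma^2r_c}{2n}\le\inf_KR(K,\nu_c)\le R(\Sigma(W_c),\nu_c)\le\frac{6r_c}{n}.$$

The lower bound holds for every estimator that is linear in the returns.

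**Theorem 1.** (Square-root law) For every task family, context distribution and sample size,

$$\mathcal E_{\rm unc}\le\frac{60}{\sigma}\sqrt{\frac Sn\,\mathcal E_{\rm cond}}\qquad\text{and}\qquad \mathcal E_{\rm unc}\le\frac{102}{\sigma^2}\sqrt S\ \mathcal E_{\rm cond}. \tag{2}$$

Moreover,

$$\mathcal E_{\rm unc}\le\frac{12}{\sigma^2}\,k\,\mathcal E_{\rm cond}\qquad\text{and}\qquad \mathcal E^{\rm clip}_{\rm unc}\le\frac{24}{\sigma^2}\sqrt k\ \mathcal E_{\rm cond}. \tag{3}$$

These bounds do not involve the smallest initial probability or any likelihood ratio between contexts.

### 4.1 Conditional vs unconditional lower bounds

**Theorem 2.** (Tightness) Let $q\le a$ be powers of two with $a\ge C$, and let $n\ge Ca^2$. There is an environment with $S=aq+1$ states, $k\le CS\log S$ equally likely contexts and $\sigma^2=1/4$, in which tasks differ only in their rewards and

$$\mathcal E_{\rm cond}\le\frac{24a}{qn},\qquad \mathcal E_{\rm unc}\ge\mathcal E^{\rm clip}_{\rm unc}\ge\frac{a}{Cn}.$$

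Thus the geometric mean in (2) is attained up to a constant. Together with (2), the theorem also gives $n\mathcal E_{\rm cond}=\Theta(a/q)$, which covers every scale between $1$ and $S$. Taking $a=q$ gives an advantage of order $\sqrt S$, which is at least of order $\sqrt{k/\log k}$.

Theorem 2 uses a selected family of rewards. The next result treats known transitions and an arbitrary bounded reward.

**Theorem 3.** (All bounded rewards) Let $q\ge C$ be a power of two, $n\ge q^{12}$, and $1-n^{-1/2}\le\gamma<1$. There are a transition kernel on $S=q^4+2q^3$ states and a distribution on $k=q^3+1$ contexts with the following property. If $\mathcal T$ consists of all rewards bounded in absolute value by $1-\gamma$, with discount $\gamma$, then the noise assumption holds with $\sigma^2=1/4$ and

$$\mathcal E_{\rm cond}\le\frac{48}{n},\qquad \mathcal E_{\rm unc}\ge\mathcal E^{\rm clip}_{\rm unc}\ge\frac{q}{Cn}.$$

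The advantage here is at least of order $S^{1/4}\asymp k^{1/3}$.

**Example.** Take two equally likely contexts with initial distributions $(1-\eta,\eta)$ and $(\eta,1-\eta)$. The ratio of bounds (14) and (13) in Sun et al. [2024] is $1/(2\sqrt{\eta(1-\eta)})$, which diverges as $\eta\to0$. By (3), the true ratio is at most $24/\sigma^2$. At a fixed noise level, a large advantage requires both many states and many contexts.

## 5 Unconditional representation algorithm

The bounds in (3) use the pooled kernel $\bar\Sigma=\frac1k\sum_c\Sigma(W_c)$ and its multiple $\sqrt k\,\bar\Sigma$. The larger kernel may extrapolate badly to unobserved states, which is why we clip its predictions. Algorithm 1 achieves (2) without clipping because its kernel has diagonal entries at most two.

> **Algorithm 1: Shared representation**
>
> **Input:** The family $\mathcal V$, the law of $w_c=n\nu_c$, and a parameter $t>0$.
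>
> 1. Call a state $s$ *frequent* if $\mathbb E_c\min\{w_c(s),1\}\ge1/t$. Let $\Pi$ be the coordinate projection onto the frequent states.
> 2. For frequent $s$, choose $\mu_s\ge1$ with $\mathbb E_c\min\{w_c(s)/\mu_s,1\}=1/t$. Set $\mu_s=0$ otherwise.
> 3. Set $D=\operatorname{diag}(\mu_s)$ and $\Delta=\operatorname{diag}(1/\max\{\mu_s,1\})$.
>
> **Output:** $K=\Pi\,\Sigma(D)\,\Pi+\Delta$.

The numbers $\mu_s$ exist by continuity. The first term of $K$ uses value functions as features. The second adds one-hot features, with more weight on rarely sampled states.

## 6 Hard environments

### 6.1 Overlapping supports with random signs

For Theorem 2, fix an additive surjection $\psi:\mathbb F_a\to\mathbb F_2^{\log_2q}$. The start states are the $aq$ elements of $\mathbb F_a\times\mathbb F_2^{\log_2q}$. Each context $c$ has a distinct polynomial $g_c$ over $\mathbb F_a$, of degree at most three and with zero constant term. Its initial distribution is uniform on

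$$A_c=\{(x,\psi(g_c(x))):x\in\mathbb F_a\}.$$

A difference of two such polynomials takes each value at most three times. Hence

$$|A_c\cap A_{c'}|\le3a/q\qquad(c\ne c'). \tag{4}$$

Let $u_c$ equal $\pm1$ on $A_c$ and zero elsewhere, with signs chosen in Appendix C. Put $\epsilon=\sqrt{a/n}$. There is one task for each $c$. The policy picks one of two actions uniformly, receives $\epsilon u_c(s)+\frac12$ or $\epsilon u_c(s)-\frac12$, and moves to an absorbing state with zero reward. Thus $V_c=\epsilon u_c$.

In each context one value function is large and all the others are small. A conditional learner therefore needs only one feature.

### 6.2 A known kernel with all bounded rewards

For Theorem 3, let $\mathcal J$ be the set of $q^3$ polynomials over $\mathbb F_q$ of degree at most two. For $\xi\in\mathbb F_q^2$, let $T_\xi\subset\mathcal J$ consist of the $q^2$ polynomials whose graphs contain $\xi$. Attach $q^2$ start states to $\xi$. Label them by vectors $x_s\in\mathbb R^{\mathcal J}$ that vanish off $T_\xi$ and form a Hadamard matrix on $T_\xi$. Then

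$$\sum_{s\text{ attached to }\xi}x_sx_s^T=q^2I_{T_\xi}. \tag{5}$$

Define $u_j(s)=x_s(j)$, and let $A_j$ be its support, of size $q^3$.

There are also $2q^3$ absorbing states $\omega\in\{\pm1\}^{\mathcal J}$, given by the rows of a Hadamard matrix and their negatives. There is a single action. With $\epsilon=\sqrt{q/n}$, the transitions from start states are

$$P(s,\omega)=\frac{1+\epsilon\langle x_s,\omega\rangle}{2q^3}.$$

These are probabilities because $\epsilon q^2\le1$ and the $\omega$ sum to zero. Context $0$ has probability $1/2$ and is uniform on all start states. Each context $j\in\mathcal J$ has probability $1/(2q^3)$ and is uniform on $A_j$.

## 7 Conclusions

Knowing the initial distribution can improve the best representation by a factor of order $\sqrt S$, and by no more at a fixed noise level. The geometric-mean law gives the worst possible unconditional risk at each level of conditional risk from $1/n$ to $S/n$.

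Three gaps remain. Our bounds in $k$ differ by $\sqrt{\log k}$. Without clipping, our upper bound in terms of $k$ alone is only linear. For the family of all bounded rewards, the largest advantage has order between $S^{1/4}$ and $S^{1/2}$. The results concern optimal representations for a known family, and do not address the cost of learning them.

## A Risk bounds for the within-task algorithm

With $G,H$ as in Section 4, define $d_2(K,W)=\operatorname{Tr}H^2$ and

$$F(K,W,V)=\min_{f\in\operatorname{ran}K}\big\{\|V-f\|_W^2+\|f\|_{K^\dagger}^2\big\}=V^TW^{1/2}(I+G)^{-1}W^{1/2}V.$$

We use the following standard properties.

- The function $d$ is symmetric in $K,W$. It is nondecreasing, concave and subadditive in each.
- The function $F$ is nonincreasing in $K$, and nondecreasing and concave in $W$.
- For $t\ge1$, we have $d(tK,W)=d(K,tW)\le t\,d(K,W)$. Also, $F(K/t,W,V)$ and $F(K,tW,V)$ are at most $tF(K,W,V)$.
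- The function $d_2$ is nondecreasing in $W$, and $d_2(K,W/2)\ge d_2(K,W)/4$.
- The matrix $\Gamma_K(W)=K^{1/2}(I+K^{1/2}WK^{1/2})^{-1}K^{1/2}$ is nonincreasing and convex in $W$ for the semidefinite order, and $d(K,W)=\operatorname{Tr}(W\Gamma_K(W))$.

Let $s_0\sim\nu$ be an independent test state, and let $\hat W$ be the diagonal matrix of counts of $X=(s_1,\dots,s_n)$. For a linear prediction $\sum_i\alpha_iy_i$, put $x=e_{s_0}-\sum_i\alpha_ie_{s_i}$. Given the states, its mean squared error is

$$(x^TV)^2+\sum_i\alpha_i^2\operatorname{Var}(y_i\mid s_i). \tag{6}$$

Algorithm (1) uses $\alpha=(I+K_{XX})^{-1}K_{Xs_0}$. This vector minimizes $\|x\|_K^2+|\alpha|^2$, with minimum

$$\tau=K_{s_0s_0}-K_{s_0X}(I+K_{XX})^{-1}K_{Xs_0}=\Gamma_K(\hat W)_{s_0s_0}. \tag{7}$$

**Lemma 1.** Let $W=n\operatorname{diag}(\nu)$, $\kappa=\max_sK_{ss}$ and $F^*=\sup_{V\in\mathcal V}F(K,W,V)$. Then

$$nR(K,\nu)\le(1+\kappa)^2F^*+(1+\kappa)d(K,W),\qquad nR^{\rm clip}(K,\nu)\le4F^*+8d(K,W).$$

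*Proof.* Fix a task and put $b=x^TV$. By (6) and (7), the conditional error is at most $b^2+\tau$.

Let $L$ be the kernel matrix of $s_0,\dots,s_n$, and let $v=(V(s_i))_{i=0}^n$. Block inversion gives

$$[(I+L)^{-1}]_{00}=\frac1{1+\tau},\qquad[(I+L)^{-1}v]_0=\frac b{1+\tau}.$$

Let $\hat W_+$ count all $n+1$ states, so that $\mathbb E\hat W_+=\frac{n+1}nW$. Exchangeability, the inequality $(I+L)^{-2}\preceq(I+L)^{-1}$, and concavity give

$$\mathbb E\frac{\tau}{1+\tau}=\frac{\mathbb E\,d(K,\hat W_+)}{n+1}\le\frac{d(K,W)}n,\qquad \mathbb E\frac{b^2}{(1+\tau)^2}\le\frac{\mathbb E\,F(K,\hat W_+,V)}{n+1}\le\frac{F^*}n.$$

The first claim follows from $\tau\le\kappa$. After clipping, the conditional error is at most

$$\min\{4,b^2+\tau\}\le\frac{4b^2}{(1+\tau)^2}+\frac{8\tau}{1+\tau},$$

as one checks separately for $\tau\le1$ and $\tau>1$. □

**Lemma 2.** Let $\nu$ be uniform on a set $A$ of size $a$, let $W=(n/a)I_A$, and let $n\ge8a^2$. Suppose a task has return variance at least $1/4$ on $A$, and its value function satisfies $0<\|V\|_W^2\le a$. Then every $K\succeq0$ satisfies

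$$nR^{\rm clip}(K,\nu)\ge\frac1{64}\left(\frac{F(K,W,V)^2}{\|V\|_W^2}+d_2(K,W)\right)-\frac{240a^3}n.$$

*Proof.* By Chebyshev's inequality and a union bound, $W/2\preceq\hat W\preceq2W$ with probability at least $1-4a^2/n\ge1/2$. Condition on sampled states with this property.

Let $\bar y$ be the vector of average returns on $A$, and let $\hat H$ be the matrix $H$ for $(K,\hat W)$. Then $\hat W^{1/2}\hat V=\hat H\hat W^{1/2}\bar y$. The coordinates of $\hat W^{1/2}(\bar y-V)$ on $A$ are independent and centered. Their variances are at least $1/4$. Their fourth moments are at most $7$, since a centered return has magnitude at most $2$ and variance at most $1$.

Cauchy–Schwarz gives $F(K,\hat W,V)\le\|V\|_{\hat W}\,|(I-\hat H)\hat W^{1/2}V|$. Therefore

$$\mathbb E\|\hat V-V\|_{\hat W}^2\ge\frac{F(K,\hat W,V)^2}{\|V\|_{\hat W}^2}+\frac{d_2(K,\hat W)}4\ge\frac1{16}\left(\frac{F(K,W,V)^2}{\|V\|_W^2}+d_2(K,W)\right).$$

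To account for clipping, put $Y=\|\bar y\|_{\hat W}^2\ge\|\hat V\|_{\hat W}^2$. Then $(\mathbb EY^2)^{1/2}\le4a+2\sqrt7a\le10a$ and $\|\hat V-V\|_{\hat W}^2\le2Y+4a$. Clipping changes a prediction on $A$ only if $Y>n/(2a)$. It therefore reduces the expectation above by at most

$$\frac{2a}n\,\mathbb E[Y(2Y+4a)]\le\frac{480a^3}n.$$

The claim follows from $W\succeq\hat W/2$ and the probability of the conditioning event. □

## B Conditional and unconditional upper bounds

**Lemma 3.** For all $W\succeq0$, $V\in\mathcal V$ and subspaces $U\subset\mathbb R^S$,

$$F(\Sigma(W),W,V)\le r(W)\le\dim U+\sup_{V'\in\mathcal V}\min_{f\in U}\|V'-f\|_W^2 .$$

*Proof.* At $\Sigma=\Sigma(W)$, the derivative of the log-determinant in the direction $VV^T-\Sigma$ is $F(\Sigma,W,V)-d(\Sigma,W)$. It is nonpositive, which proves the first inequality.

For the second, let $P$ project orthogonally onto $W^{1/2}U$. For any $\Sigma\in\mathcal K$, the relations $H\preceq I$ and $H\preceq G$ give $d(\Sigma,W)\le\dim U+\operatorname{Tr}((I-P)G)$. The last trace is linear in $\Sigma$ and equals the squared distance in the statement at $\Sigma=V'V'^T$. □

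**Proof of Proposition 1.** Matrices in $\mathcal K$ have diagonal entries at most one. Lemmas 1 and 3 give the upper bound.

Suppose a linear estimator has worst-case risk $R$. By (6), $R\ge\mathbb E\|x\|_\Sigma^2$ for every $\Sigma\in\mathcal K$, and $R\ge\sigma^2\mathbb E|\alpha|^2$. Since $\sigma\le1$, equation (7) and Jensen's inequality give

$$\frac{2R}{\sigma^2}\ge\mathbb E\big[\|x\|_\Sigma^2+|\alpha|^2\big]\ge\frac1n\,\mathbb E\operatorname{Tr}(W_c\Gamma_\Sigma(\hat W))\ge\frac{d(\Sigma,W_c)}n.$$

Maximize over $\Sigma$. □

**Proof of Theorem 1.** Put $\bar r=\mathbb E_cr_c$. Then $\bar r\le S$, and Proposition 1 gives

$$\bar r\le2n\mathcal E_{\rm cond}/\sigma^2. \tag{8}$$

If $\bar r=0$, then $K=0$ has zero risk, so assume $\bar r>0$.

*Bounds in $k$.* We have $\bar\Sigma\in\mathcal K$ and $\bar\Sigma\succeq\Sigma(W_c)/k$. For $1\le t\le k$, it follows that

$$F(t\bar\Sigma,W_c,V)\le(k/t)r_c,\qquad d(t\bar\Sigma,W_c)\le tr_c.$$

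Lemma 1 gives $nR(\bar\Sigma,\nu_c)\le6kr_c$ and $nR^{\rm clip}(\sqrt k\,\bar\Sigma,\nu_c)\le12\sqrt k\,r_c$. With (8), this proves (3).

*Bounds in $S$.* Let $K$ be the output of Algorithm 1, and put $\ell_c=\sum_s\min\{\Delta_{ss}w_c(s),1\}$. By construction, $\mathbb E_c\ell_c\le S/t$.

Let $D_c$ be the entrywise minimum of $D$ and $W_c$. Step 2 says that $D=t\,\mathbb E_cD_c$. For every $\Sigma\in\mathcal K$,

$$d(\Sigma,D)=t\,\mathbb E_c\operatorname{Tr}(D_c\Gamma_\Sigma(D))\le t\,\mathbb E_c\operatorname{Tr}(D_c\Gamma_\Sigma(D_c))\le t\,\mathbb E_c\,d(\Sigma,W_c)\le t\bar r .$$

Hence $r(D)\le t\bar r$.

Both $K$ and $W_c$ are block diagonal for the split into frequent and other states. Thus $F(K,W_c,V)$ is a sum of two terms. On the frequent block, $K=\Sigma(D)+D^{-1}$, and choosing $f=V$ there costs $F(\Sigma(D),D,V)\le t\bar r$. On the other block, $K=I$, and the cost is the sum of $V(s)^2w_c(s)/(1+w_c(s))$ over that block. Therefore

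$$F(K,W_c,V)\le t\bar r+\ell_c .$$

If $r_c\le1/2$, we use a different bound. Taking $\Sigma=VV^T$ shows that $\|V\|_{W_c}^2/(1+\|V\|_{W_c}^2)\le r_c$. Choosing $f=0$ then gives $F(K,W_c,V)\le2r_c$.

Subadditivity gives

$$d(K,W_c)\le d(\Sigma(D),\Pi W_c\Pi)+d(\Delta,W_c)\le r_c+\ell_c .$$

Let $\theta=\Pr(r_c>1/2)\le\min\{1,2\bar r\}$. Lemma 1 with $\kappa\le2$ yields

$$n\mathcal E_{\rm unc}\le21\bar r+9\theta t\bar r+12S/t .$$

At $t=\sqrt{S/\bar r}$, this is at most $42\sqrt{S\bar r}$. At $t=\sqrt S/\bar r$, it is at most $51\sqrt S\,\bar r$. Substituting (8) proves (2). □

## C Signs that defeat every shared kernel

We use four published results.

1. **Sparsification** [Batson et al., 2012]. If $Q=\sum_iv_iv_i^T$ with $v_i\in\mathbb R^S$, there are weights $\beta_i\ge0$, at most $4S$ of them nonzero, with $Q\preceq\sum_i\beta_iv_iv_i^T\preceq9Q$.
2. **Sign patterns** [Matoušek, 2002, Theorem 6.2.1]. For $L\ge\ell\ge2$, any $L$ real polynomials of degree at most $b$ in $\ell$ variables realize at most $(50bL/\ell)^\ell$ patterns in $\{-,0,+\}^L$.
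3. **Matrix Chernoff** [Tropp, 2015, Theorem 5.1.1]. Independent positive semidefinite $m\times m$ matrices with $\|X_i\|\le L$ satisfy $\mathbb E\|\sum_iX_i\|\le(e-1)\|\sum_i\mathbb EX_i\|+L\log m$.
4. **Hamming concentration** [McDiarmid, 1998]. For uniform $u\in\{\pm1\}^N$ and any set $\mathcal G$, we have $\Pr(u\in\mathcal G)\Pr(\operatorname{dist}_H(u,\mathcal G)\ge t)\le e^{-t^2/(2N)}$.

**Proposition 2.** There is an absolute constant $C_0$ with the following property. Let $A_1,\dots,A_k\subset\{1,\dots,S\}$ have size $a\ge1$, where $k\ge2$ and $k\ge C_0S\log k$. There are vectors $u_c$, equal to $\pm1$ on $A_c$ and zero elsewhere, such that every $K\succeq0$ satisfies

$$\sum_{c=1}^k\big[F(K,I_{A_c},u_c)+d(K,I_{A_c})\big]\ge\frac{ak}{100}. \tag{9}$$

*Proof.* Put $\delta=1/100$ and $m=4S$. Taking $C_0$ large ensures that $k$ is large and $m\log m\le\delta k/4$. Call $K$ *admissible* if $\sum_cd(K,I_{A_c})\le\delta ak$. Only admissible kernels can violate (9).

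*Step 1: sparsify the local relations.* For admissible $K$, let $H_c$ be the matrix $H$ for $(K,I_{A_c})$. Define $Z_c=(I_{A_c}-H_c)^{1/2}$ and $Q=\sum_cZ_c^2$. Diagonalizing the restriction of $K$ to $A_c$ gives

$$\operatorname{Tr}(KZ_c^2)=\operatorname{Tr}H_c,\qquad\|I_{A_c}-Z_c\|_F^2\le\operatorname{Tr}H_c. \tag{10}$$

Apply sparsification to the columns of all the $Z_c$. This gives $B\in\mathbb R^{m\times S}$, with each row supported on some $A_c$, such that $Q\preceq B^TB\preceq9Q$. In particular,

$$\|B\|\le3\sqrt k,\qquad\operatorname{Tr}(BKB^T)\le9\delta ak. \tag{11}$$

Put $Y_c=(B^T)^\dagger Z_c$. Let $P_c$ project orthogonally onto the subspace of $y\in\mathbb R^m$ for which $B^Ty$ is supported on $A_c$. Since $\operatorname{ran}Z_c\subset\operatorname{ran}B^T$ and $Q\preceq B^TB$,

$$B^TY_c=Z_c,\qquad P_cY_c=Y_c,\qquad\sum_cY_cY_c^T\preceq I. \tag{12}$$

Fix these objects for every admissible $K$. They do not depend on any signs.

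*Step 2: count configurations.* We claim that the admissible kernels split into $\exp(O(Sa\log k))$ classes such that any two kernels in a class satisfy

$$\|B-B'\|\le1/k,\qquad\|P_c-P_c'\|\le1/k\quad\text{for all }c. \tag{13}$$

The projections are discontinuous in $B$, so rounding $B$ alone is insufficient.

There are at most $k^m$ assignments of a supporting set to each row. Given an assignment, $B$ has $ma$ real parameters. Put

$$P_c(\lambda)=\big(I+\lambda^2B(I-I_{A_c})B^T\big)^{-1}.$$

This converges to $P_c$ as $\lambda\to\infty$. For each kernel, fix $\lambda$ with $\|P_c(\lambda)-P_c\|\le1/(3k)$ for all $c$.

Every entry of $P_c(\lambda)$ is a ratio of polynomials of degree at most $4m$ in $(B,\lambda)$, with positive denominator. Compare each entry of $B$ and of each $P_c(\lambda)$ with every multiple of $1/(3km)$ in $[-3k,3k]$. These comparisons are the signs of $k^{O(1)}$ polynomials of degree at most $4m$ in $ma+1$ variables. They have $\exp(O(ma\log k))$ patterns.

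Group kernels by assignment and pattern. Within a group, corresponding entries differ by at most $1/(3km)$, so corresponding matrices differ by at most $1/(3k)$ in operator norm. The triangle inequality gives (13).

*Step 3: choose the signs.* Fix a representative of each class, and mark its objects with primes. For one class, draw independent uniform signs $v_c$ on the sets $A_c$, and let

$$J=\{c:|Y_c'v_c|^2\le1/\log m\}.$$

By (12), the expected number of indices outside $J$ is at most $m\log m\le\delta k/4$. Matrix Chernoff and (10) give

$$\mathbb E\Big\|\sum_{c\in J}Y_c'v_cv_c^TY_c'^T\Big\|\le e,\qquad\mathbb E\sum_c|v_c-Z_c'v_c|^2\le\delta ak.$$

By Markov's inequality, with probability at least $1/4$ these three quantities are at most $\delta k$, $12$ and $4\delta ak$, respectively. Call such a sign array *good* for the class.

A uniform array $u$ has Hamming distance at least $\delta ak$ from the good arrays with probability at most $4e^{-\delta^2ak/2}$. For large $C_0$, a union bound over the classes yields one $u$ within that distance of a good array for every class. Fix this $u$.

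For each class, take the nearby good array and replace $v_c$ by zero for $c\notin J$. The resulting array satisfies $|Y_c'v_c|\le1$ and

$$\sum_c|u_c-v_c|^2\le5\delta ak,\qquad\sum_c|v_c-Z_c'v_c|^2\le4\delta ak,\qquad\Big\|\sum_cY_c'v_cv_c^TY_c'^T\Big\|\le12. \tag{14}$$

*Step 4: test an arbitrary kernel.* Suppose $K$ violates (9). It is then admissible, and there are $f_c\in\operatorname{ran}K$ with

$$\sum_c\big(|u_c-I_{A_c}f_c|^2+\|f_c\|_{K^\dagger}^2\big)\le\delta ak. \tag{15}$$

Take the representative and the array $v$ for its class. Define $y_c=P_cY_c'v_c$ and $z_c=B^Ty_c$. The vector $z_c$ vanishes off $A_c$, so large values of $f_c$ outside $A_c$ cannot affect $\langle z_c,f_c\rangle$.

Since $P_c'Y_c'=Y_c'$, (13) gives $|y_c-Y_c'v_c|\le1/k$. With (11)–(14), this yields

$$\Big\|\sum_cy_cy_c^T\Big\|\le\big(\sqrt{12}+k^{-1/2}\big)^2\le16,\qquad|z_c-Z_c'v_c|\le\frac{3\sqrt k+1}k\le\frac4{\sqrt k}.$$

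Consequently, for large $k$,

$$\Big(\sum_c|u_c-z_c|^2\Big)^{1/2}\le(\sqrt5+2)\sqrt{\delta ak}+4\le\tfrac12\sqrt{ak}.$$

Expand both $z_c$ and $I_{A_c}f_c$ around $u_c$. Cauchy–Schwarz and (15) give

$$\sum_c\langle z_c,f_c\rangle\ge\Big(1-\frac12-\frac1{10}-\frac1{20}\Big)ak=0.35\,ak.$$

On the other hand, (11) gives $\sum_c\|z_c\|_K^2\le16\operatorname{Tr}(BKB^T)\le144\delta ak$. Hence

$$\sum_c\langle z_c,f_c\rangle\le\Big(\sum_c\|z_c\|_K^2\Big)^{1/2}\Big(\sum_c\|f_c\|_{K^\dagger}^2\Big)^{1/2}\le12\delta ak=0.12\,ak,$$

a contradiction. □

## D Risks in the hard environments

**Proof of Theorem 2.** In Section 6.1, take $k=\lceil3C_0S\log a\rceil$. For large $a$ we have $k\le a^3$. There are thus enough polynomials, and $k\ge C_0S\log k$. Choose the signs by Proposition 2.

Here $W_c=\epsilon^{-2}I_{A_c}$. By (4), $\|V_{c'}\|_{W_c}^2\le3a/q$ for $c'\ne c$. Lemma 3 with $U=\operatorname{span}\{u_c\}$ gives $r_c\le1+3a/q\le4a/q$. Proposition 1 proves the conditional bound.

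Fix $K$, and write $F_c=F(K,W_c,V_c)$ and $d_c=d(K,W_c)$. These equal the terms in (9) for the kernel $K/\epsilon^2$. Hence $\mathbb E_c(F_c+d_c)\ge a/100$. Also, $\|V_c\|_{W_c}^2=a$ and $d_2(K,W_c)\ge d_c^2/a$. Lemma 2 and Jensen's inequality give

$$n\,\mathbb E_cR^{\rm clip}(K,\nu_c)\ge\frac{\mathbb E_c(F_c+d_c)^2}{128a}-\frac{240a^3}n\ge\frac{a}{128\cdot10^4}-\frac{240a^3}n.$$

This is at least $a/C$ when $n\ge Ca^2$. □

**Proof of Theorem 3.** Use the environment of Section 6.2, and write the reward as $(1-\gamma)\rho$ with $|\rho|\le1$ pointwise. The return from a start state is $(1-\gamma)\rho(s)+\gamma\rho(\omega)$. Therefore

$$V(s)=(1-\gamma)\rho(s)+\gamma\bar\rho+\gamma\epsilon\sum_j\beta_ju_j(s),$$

where $\bar\rho$ and $\beta_j$ are the uniform averages of $\rho(\omega)$ and $\rho(\omega)\omega_j$. The coordinates $\omega_j$ are orthonormal, so $\sum_j\beta_j^2\le1$.

*Conditional risk.* The first term of $V$ has $W_c$-norm at most $(1-\gamma)\sqrt n\le1$. By (5), the $u_i$ are orthogonal in every context. Distinct polynomials in $\mathcal J$ agree at no more than two points. Thus

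$$\|\epsilon u_j\|_{W_j}^2=q,\qquad\|\epsilon u_i\|_{W_j}^2\le2\quad(i\ne j),\qquad\|\epsilon u_i\|_{W_0}^2=1.$$

Lemma 3 with $U=\operatorname{span}\{\mathbf 1,u_j\}$ gives $r_j\le2+(1+\sqrt2)^2<8$. With $U=\operatorname{span}\{\mathbf 1\}$, it gives $r_0\le5$. Hence $\mathcal E_{\rm cond}\le48/n$.

*Unconditional risk.* Consider the task with $\rho(\omega)=\omega_j$ and $\rho=0$ on start states. On start states, its value is $V_j=\gamma\epsilon u_j$ and its return variance is at least $\gamma^2(1-\epsilon^2)\ge1/4$. Put $F_j=F(K,W_j,V_j)$. Lemma 2 and $n\ge q^{12}$ give

$$n\,\mathbb E_cR^{\rm clip}(K,\nu_c)\ge\frac1{128}\Big[d_2(K,W_0)+\frac1q\Big(q^{-3}\sum_jF_j\Big)^2\Big]-240.$$

For large $q$, it therefore suffices to rule out

$$d_2(K,W_0)\le\delta q\qquad\text{and}\qquad q^{-3}\sum_jF_j\le\delta q,\qquad\text{where }\delta=1/200. \tag{16}$$

Suppose (16) holds. Let $\tilde K$ be $n/q^3$ times the restriction of $K$ to the start states. Split it spectrally as $K_1+K_2$, where $K_1$ contains the eigenvalues above $q$. An eigenvalue $\lambda$ contributes $\lambda^2/(q+\lambda)^2$ to $d_2(K,W_0)$. Hence

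$$\operatorname{rank}K_1\le4\delta q,\qquad\|K_2\|_F^2\le4\delta q^3 .$$

We have $F_j=\gamma^2q^{-2}F(\tilde K,I_{A_j},u_j)$ and $\gamma^2\ge1/2$. So there are $f_j=g_j+h_j$, with $g_j\in\operatorname{ran}K_1$ and $h_j\in\operatorname{ran}K_2$, such that

$$\sum_j\big(|u_j-I_{A_j}f_j|^2+\|h_j\|_{K_2^\dagger}^2\big)\le2\delta q^6. \tag{17}$$

The vectors $(g_j(s))_{j\in\mathcal J}$ span a subspace $E\subset\mathbb R^{\mathcal J}$ of dimension at most $4\delta q$. Let $\Pi_\xi$ project orthogonally onto the vectors supported on $T_\xi$ and orthogonal to $E$. For $s$ attached to $\xi$, set $z_j(s)=(\Pi_\xi x_s)(j)$. Then $z_j$ is supported on $A_j$, and $\sum_j\langle z_j,g_j\rangle=0$. By (5),

$$\sum_j|u_j-z_j|^2=q^2\sum_\xi\operatorname{Tr}(I_{T_\xi}-\Pi_\xi)\le4\delta q^5\le2\delta q^6 .$$

Since $\sum_j|u_j|^2=q^6$, expanding around $u_j$ and using (17) gives

$$\sum_j\langle z_j,h_j\rangle=\sum_j\langle z_j,f_j\rangle\ge(1-0.1-0.1-0.01)q^6=0.79\,q^6 .$$

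By (5) again, the Gram matrix of the $q^3$ vectors $z_j$ is $q^2\sum_\xi\Pi_\xi\preceq q^3I$. Its Frobenius norm is at most $q^{9/2}$, so

$$\sum_j\|z_j\|_{K_2}^2\le\|K_2\|_F\,q^{9/2}\le2\sqrt\delta\,q^6 .$$

Cauchy–Schwarz and (17) now give $\sum_j\langle z_j,h_j\rangle\le2\delta^{3/4}q^6<0.04\,q^6$. This contradiction rules out (16). □
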